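\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KK}{\mathbb K}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Kl}{K_{\mathrm{lead}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title{Quadratic energies stable under SVD truncation\\ and their sharp rigidity estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

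\begin{document}
\maketitle

\begin{abstract}
A recent mesh-robust analysis of step-and-truncate methods \cite{HuYu} rests on one-sided energies, which no partial singular value decomposition (SVD) can increase.
We ask which other quadratic energies are compatible with truncation.
If every partial SVD increases an energy norm by a factor of at most $K$, we prove that the norm is within a factor $32K^4$ of a one-sided norm, whatever the matrix dimensions.
The exponent four is optimal.
If stability is required only when the largest singular values are retained, the distortion is at most a power, less than one, of the logarithm of the dimension times the condition number of the energy.
Every power less than one occurs as a lower bound, for a suitable stability constant.
In particular, rank truncation leaves the ball of a quadratic energy invariant only if the energy is one-sided.
This obstruction can be removed by changing the truncation.
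We characterize the quadratic energies that never increase when the retained singular values are reduced by a given fraction of the first discarded one.
They include energies with mixed terms of hypocoercive type.
\end{abstract}

\section{Introduction}\label{sec:intro}
Step-and-truncate (SAT) methods integrate a matrix differential equation by alternating a conventional time step with a truncated singular value decomposition (SVD).
Rodgers, Dektor, and Venturi \cite{RDV} analyzed explicit schemes of this kind, and Rodgers and Venturi \cite{RV} treated implicit ones.
Dolbeault, Sachsenmaier, and Zoccolan \cite{DSZ} recently combined convergence with rank bounds.
For discretized partial differential equations, one also wants error constants that stay bounded under refinement \cite[Section~8]{Review}.

Hu and Yu \cite{HuYu} obtain such constants by confining the iterates to a ball of a quadratic energy.
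The ball has to survive truncation, and they therefore use the one-sided energies
\begin{equation}\label{eq:huyu}
 \|Z\|^2+\sum_j\|C_jZ\|^2+\sum_k\|ZD_k\|^2 .
\end{equation}
These do not increase when any set of singular terms is deleted \cite[Lemma~4.1]{HuYu}.
For Sobolev norms, the same mechanism underlies the regularity results of Uschmajew \cite{Uschmajew} and the $H^1$ error identities of Ali and Nouy \cite{AliNouy}.
Hu and Yu observe that the property can fail for a mixed term $\|CZD\|^2$.

These works give sufficient conditions, and to our knowledge the converse has not been studied.
Is \eqref{eq:huyu} a convenient choice, or does truncation force it?
The answer determines the reach of energy localization, since many Lyapunov functionals couple the two groups of variables.
An example is the term $\ip{\partial_xf}{\partial_vf}$ in hypocoercivity \cite{Villani}.
For mesh-robust analysis, the question must be answered with constants that do not depend on the matrix dimensions.

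We answer it for positive definite quadratic energies on real or complex matrices.
\begin{enumerate}
\item If all partial SVDs are bounded by $K$ in the energy norm, that norm is within a factor $32K^4$ of a one-sided norm (Theorem~\ref{thm:rigid}). The exponent four cannot be lowered (Theorem~\ref{thm:four}).
\item If only best low-rank approximations are bounded, the same conclusion holds up to a sublinear power of a logarithm, and such a factor is necessary (Theorems~\ref{thm:log} and~\ref{thm:logexample}).
\item If the retained singular values are reduced by $\rho$ times the first discarded one, $0\le\rho\le1$, the admissible energies are described by one inequality on rank-one matrices (Theorem~\ref{thm:shrink}).
\end{enumerate}
The first statement is the main result.
Its proof also gives an explicit formula, up to absolute factors, for the truncation constant of every diagonally weighted norm.

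We use several ideas from the theory of bases.
Averaging over signs is the classical way to show that unconditional bases of Hilbert space are Riesz bases after normalization; the theorem goes back to Lorch \cite{Lorch}.
Best low-rank approximation resembles greedy thresholding, for which Wojtaszczyk \cite{Woj} and Garrig\'os and Wojtaszczyk \cite{GW} found conditional examples in Hilbert space and the latter proved sublinear logarithmic bounds.
Lemma~\ref{lem:sign} and the dyadic argument in Section~\ref{sec:log} follow \cite{GW}.
Those results concern one fixed basis, whereas singular vectors vary with the matrix.
An exchange inequality lets us assemble a single energy from all singular systems.
The search for the optimal exponent, through weights that grow geometrically along a chain of subspaces, is inspired by Pisier's similarity degree \cite{Pisier}.
The exact case $K=1$ can be viewed as an infinitesimal form of the description of rank-one preservers by Marcus and Moyls \cite{MM}.

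Section~\ref{sec:setting} defines the constants.
Section~\ref{sec:rigid} proves the rigidity estimate, and Section~\ref{sec:four} shows that it is sharp.
Section~\ref{sec:log} treats best low-rank approximations, Section~\ref{sec:shrink} treats shrinkage, and Section~\ref{sec:conclusion} concludes.
A probabilistic lemma is proved in Appendix~\ref{app:subspaces}.

\section{Quadratic energies and their truncation constants}\label{sec:setting}
Let $\KK$ be $\mathbb R$ or $\mathbb C$, and let $q=\min\{m,n\}\ge2$.
On $\KK^{m\times n}$ we write $\|\cdot\|$, $\|\cdot\|_\op$, and $\|\cdot\|_1$ for the Frobenius, spectral, and nuclear norms.
The Euclidean norm of a vector is $|\cdot|$.
An \emph{energy} is a form $\E(Z)=\ip{Z}{\A Z}$, where $\A$ is a positive definite self-adjoint operator on the matrix space.
Its inner product and norm are $\ip{\cdot}{\cdot}_\E$ and $\|\cdot\|_\E$.
An energy $\F$ is \emph{one-sided} if
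\begin{equation}\label{eq:onesided}
 \F(Z)=\tr(Z^*GZ)+\tr(ZHZ^*),\qquad G,H\succeq0.
\end{equation}
Up to a positive factor, these are exactly the energies \eqref{eq:huyu}.

Write an SVD as $Z=\sum_i\sigma_iE_i$, with $E_i=u_iv_i^*$ and $\sigma_1\ge\sigma_2\ge\cdots$.
A \emph{partial SVD} is a sum $Z'=\sum_{i\in I}\sigma_iE_i$ over any index set $I$.
It satisfies
\begin{equation}\label{eq:projections}
 Z'=PZ=Z\Pi,
\end{equation}
where $P$ and $\Pi$ are the orthogonal projections onto the retained left and right singular vectors.
Hence $\F(Z')\le\F(Z)$ for every one-sided $\F$.
The choice $I=\{1,\dots,r\}$ gives the \emph{leading truncation} $\Tr_rZ$.

We compare three constants:
\begin{equation}\label{eq:constants}
\begin{gathered}
 \Kl(\E)=\sup\frac{\|\Tr_rZ\|_\E}{\|Z\|_\E},\qquad
 K(\E)=\sup\frac{\|Z'\|_\E}{\|Z\|_\E},\\
 \Delta(\E)=\inf\{c>0:\ \F\le\E\le c^2\F\text{ for some one-sided }\F\}.
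\end{gathered}
\end{equation}
The suprema run over all $Z\ne0$, all SVDs of $Z$, and all $r$ or $I$.
We call $\Delta(\E)$ the \emph{distortion} of $\E$.
The contraction property of one-sided energies gives
\begin{equation}\label{eq:trivial}
 1\le\Kl(\E)\le K(\E)\le\Delta(\E).
\end{equation}

A bound on $\Kl$ is a weak requirement.
It says that truncation maps an energy ball into a fixed multiple of that ball, whereas \cite{HuYu} uses invariance of the ball itself.
We next show how far \eqref{eq:trivial} can be reversed.

\section{Why stability under truncation forces a one-sided energy}\label{sec:rigid}
We first recover a one-sided energy from the values of $\E$ on rank-one matrices and then pass to arbitrary rank.
For $K\ge1$, set
\begin{equation}\label{eq:R}
 \gamma=\sqrt{1-K^{-2}},\qquad
 R=\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^{1/2}=K(1+\gamma)\le2K.
\end{equation}

\subsection{Exchange of factors between rank-one matrices}
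The first lemma is the argument of \cite[Lemma~2.2]{GW}.

\begin{lemma}[Change of sign]\label{lem:sign}
Suppose $\|X\|_\E\le K\|X+\lambda Y\|_\E$ for all $\lambda\in[-1,1]$. Then
\begin{equation}\label{eq:sign}
 (1-\gamma)\bigl(\E(X)+\E(Y)\bigr)\le\E(X\pm Y)\le(1+\gamma)\bigl(\E(X)+\E(Y)\bigr).
\end{equation}
In particular, $\E(X\pm Y)\le R^2\E(X\mp Y)$.
\end{lemma}
\begin{proof}
Expanding the hypothesis at $\pm\lambda$ gives
$2\lambda|\re\ip XY_\E|\le\gamma^2\E(X)+\lambda^2\E(Y)$ for $0<\lambda\le1$.
Divide by $\lambda$ and let $\lambda$ decrease to $\gamma$.
\end{proof}

For unit vectors $u,v$, put $w(u,v)=\E(uv^*)$.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
If $\Kl(\E)\le K$, then all unit vectors $u,u',v,v'$ satisfy
\begin{equation}\label{eq:exchange}
 w(u,v')+w(u',v)\le R^2\bigl(w(u,v)+w(u',v')\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Unimodular factors do not change $w$, so we may assume that $u^*u'$ and $v^*v'$ are real.
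Then $u_\pm=u\pm u'$ are orthogonal to each other, as are $v_\pm=v\pm v'$.
We have
\[
\begin{aligned}
 u_+v_+^*+u_-v_-^*&=2(uv^*+u'v'^*),& u_+v_+^*-u_-v_-^*&=2(uv'^*+u'v^*),\\
 u_-v_+^*+u_+v_-^*&=2(uv^*-u'v'^*),& u_-v_+^*-u_+v_-^*&=2(uv'^*-u'v^*).
\end{aligned}
\]
In each line, the two matrices being added and subtracted have orthogonal column spaces and orthogonal row spaces.
Call the one with larger Frobenius norm $X$ and the other $Y$.
Then $X$ is a leading truncation of $X+\lambda Y$ for $|\lambda|\le1$, and Lemma~\ref{lem:sign} gives
\[
 \E(uv'^*\pm u'v^*)\le R^2\E(uv^*\pm u'v'^*).
\]
Add the two inequalities and use the parallelogram law.
\end{proof}

Let $(u_0,v_0)$ minimize $w$, with minimum $w_0$.
Define positive definite matrices $G,H$ by
\begin{equation}\label{eq:GH}
 u^*Gu=\E(uv_0^*)-\tfrac12w_0|u|^2,\qquad
 v^*Hv=\E(u_0v^*)-\tfrac12w_0|v|^2,
\end{equation}
and let $\F$ be the resulting energy \eqref{eq:onesided}.
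For unit vectors,
\[
 f(u,v):=\F(uv^*)=w(u,v_0)+w(u_0,v)-w_0\ge w_0 .
\]
Applying \eqref{eq:exchange} in both directions gives $f+w_0\le R^2(w+w_0)$ and $w+w_0\le R^2(f+w_0)$.
Since $w_0\le\min\{f,w\}$, each of $f$ and $w$ is at most $2R^2-1$ times the other.

For a given SVD of $Z$, define $\D(Z)=\sum_i\sigma_i^2\E(E_i)$.
Orthonormality of the singular vectors gives $\F(Z)=\sum_i\sigma_i^2\F(E_i)$.
Therefore, whenever $\Kl(\E)\le K$,
\begin{equation}\label{eq:DF}
 (2R^2-1)^{-1}\F(Z)\le\D(Z)\le(2R^2-1)\F(Z).
\end{equation}

\subsection{Dimension-free rigidity}
\begin{theorem}[Rigidity of one-sided energies]\label{thm:rigid}
Let $\E$ be an energy on $\KK^{m\times n}$, let $K=K(\E)$, and define $R$ by \eqref{eq:R}. Then
\begin{equation}\label{eq:main}
 K\le\Delta(\E)\le R^2(2R^2-1)\le32K^4.
\end{equation}
More precisely, the energy given by \eqref{eq:GH} satisfies $c^{-1}\F\le\E\le c\,\F$ with $c=R^2(2R^2-1)$.
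\end{theorem}
\begin{proof}
For signs $\varepsilon_i=\pm1$, let $Z_\varepsilon=\sum_i\varepsilon_i\sigma_iE_i$.
Write $Z=X+Y$ and $Z_\varepsilon=X-Y$.
The matrix $X$ is a partial SVD of $X+\lambda Y$ for every real $\lambda$.
Lemma~\ref{lem:sign} thus gives $R^{-2}\E(Z)\le\E(Z_\varepsilon)\le R^2\E(Z)$.
The mean of $\E(Z_\varepsilon)$ over all signs is $\D(Z)$, so $\D(Z)$ obeys the same bounds.
Combining them with \eqref{eq:DF} proves $c^{-1}\F\le\E\le c\,\F$.
Hence $\Delta(\E)\le c\le2R^4\le32K^4$.
\end{proof}

\subsection{Invariant balls, diagonal weights, and tensors}
At $K=1$ the constant $c$ equals one.
This gives the converse of \cite[Lemma~4.1]{HuYu}, even for a single truncation rank.

\begin{corollary}[Invariant energy balls]\label{cor:exact}
Fix $1\le r<q$ and $Q>0$.
The ball $\{Z:\E(Z)\le Q^2\}$ is invariant under $\Tr_r$ if and only if $\E$ is one-sided.
\end{corollary}
\begin{proof}
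Sufficiency follows from \eqref{eq:projections}.
Conversely, invariance and homogeneity give $\E(\Tr_rZ)\le\E(Z)$ for all $Z$.
Take $E_i=u_iv_i^*$, $i\le r+1$, with orthonormal $u_i$ and orthonormal $v_i$, and let $X=\sum_{i\le r}s_iE_i$ with $s_i>0$.
For small real $\lambda$ we have $\E(X)\le\E(X+\lambda E_{r+1})$, so $\re\ip X{E_{r+1}}_\E=0$.
The $s_i$ are arbitrary, so $\re\ip{E_1}{E_{r+1}}_\E=0$.
Any two singular terms of any matrix can be completed to such a family.
Thus $\E=\D$ and $K(\E)=1$, and Theorem~\ref{thm:rigid} gives $\E=\F$.
\end{proof}

For energies that are diagonal in a product basis, all three constants have the same order.

\begin{corollary}[Diagonal weights]\label{cor:diagonal}
Let $\E(Z)=\sum_{i,j}w_{ij}|Z_{ij}|^2$ with $w_{ij}>0$, and set
\[
 a_i=\min_jw_{ij},\qquad b_j=\min_iw_{ij},\qquad
 \omega^2=\max_{i,j}\frac{w_{ij}}{a_i+b_j}.
\]
Then $\omega/2\le\Kl(\E)\le K(\E)\le\Delta(\E)\le\sqrt2\,\omega$.
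\end{corollary}
\begin{proof}
The weights $(a_i+b_j)/2$ define a one-sided energy with $\F\le\E\le2\omega^2\F$.
For the lower bound, choose $i',j'$ with $w_{ij'}=a_i$ and $w_{i'j}=b_j$.
Lemma~\ref{lem:exchange} gives $w_{ij}\le4\Kl(\E)^2(a_i+b_j)$.
\end{proof}

Table~\ref{tab:weights} evaluates $\omega$ for some Fourier weights.
In its last row, minimizing over $l$ gives $a_k\asymp1+(1-\mu^2)k^2$.

\begin{table}[ht]
\centering\small
\caption{Common order of $\Kl$, $K$, and $\Delta$ on the modes $|k|,|l|\le N$. The implied constants depend only on $s$.}\label{tab:weights}
\smallskip
\begin{tabular}{lll}
\toprule
Norm & Weight $w_{kl}$ & Order\\
\midrule
$H^s$, $s\ge0$ & $(1+k^2+l^2)^s$ & $1$\\
$H^{-s}$, $s>0$ & $(1+k^2+l^2)^{-s}$ & $N^s$\\
$H^s_{\rm mix}$, $s>0$ & $(1+k^2)^s(1+l^2)^s$ & $N^s$\\
Coupled gradient, $|\mu|\le1$ & $1+k^2+l^2+2\mu kl$ & $\min\{N,(1-|\mu|)^{-1/2}\}$\\
\bottomrule
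\end{tabular}
\end{table}

The estimate also applies to the hierarchical tensor formats used in \cite{RDV,RV}.

\begin{corollary}[Tensors]\label{cor:tensor}
Let $\E$ be an energy on $\KK^{n_1}\otimes\cdots\otimes\KK^{n_d}$, with all $n_j\ge2$, and fix a binary dimension tree of depth $\ell$.
Suppose $K(\E)\le K$ for the matricization at every nonroot node.
Then $\mathcal G\le\E\le(46K^4)^{2\ell}\mathcal G$ for an energy $\mathcal G(Z)=\sum_j\|C_jZ\|^2$ in which $C_j$ acts only on the $j$th factor.
\end{corollary}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial.
Apply Theorem~\ref{thm:rigid} to the splitting at the root.
The energy $\F+w_0\|\cdot\|^2$ lies between $\F$ and $2\F$, so it approximates $\E$ with distortion at most $32\sqrt2K^4\le46K^4$.
Its operator is $\A_1\otimes I+I\otimes\A_2$, where $\A_1$ and $\A_2$ represent $u\mapsto\E(u\otimes v_0)$ and $v\mapsto\E(u_0\otimes v)$.
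Tensoring with a fixed unit vector carries partial SVDs to partial SVDs.
Both restricted energies therefore satisfy the hypothesis on their subtrees, and we apply the induction hypothesis to each.
\end{proof}

\begin{remark}[The energy must be quadratic]\label{rem:nonquadratic}
The natural analogue for general norms is false.
On $\KK^{2n\times(n+1)}$, let $P_1$ and $Q_1$ select the first $n$ rows and columns, and put
\[
 \nu(Z)=\|P_1ZQ_1\|_1+\|ZQ_1\|_\op+n^{-1}\|Z\|_\op .
\]
A partial SVD \eqref{eq:projections} does not increase the last two terms.
The matrix $P_1Z'Q_1-P_1ZQ_1\Pi Q_1$ has rank at most one and spectral norm at most $2\|ZQ_1\|_\op$.
Hence $\nu(Z')\le3\nu(Z)$.
Now let $\nu_1+\nu_2\le\nu$, where the seminorms $\nu_1$ and $\nu_2$ are invariant under right and left unitary multiplication, respectively.
For $Z=\sum_{i\le n}e_ie_i^*$ we obtain
\[
 \nu_1(Z)\le\sum_{i\le n}\nu(e_ie_{n+1}^*)=1,\qquad
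 \nu_2(Z)\le\nu\Bigl(\sum_{i\le n}e_{n+i}e_i^*\Bigr)\le2,\qquad \nu(Z)\ge n.
\]
\end{remark}

\section{Necessity of the fourth power}\label{sec:four}
The proof of Theorem~\ref{thm:rigid} loses a factor of order $K$ four times: in the upper and lower bounds for sign averaging, and in the upper and lower bounds for exchange.
Corollary~\ref{cor:diagonal} might suggest that one loss is enough.
In general all four are needed.

\begin{theorem}[Optimal exponent]\label{thm:four}
There is an absolute constant $C$ with the following property.
For every $t\ge1$ and either field $\KK$, there are dimensions $m,n$ and an energy $\E$ on $\KK^{m\times n}$ such that
\[
 K(\E)\le Ct,\qquad \Delta(\E)\ge t^4/\sqrt3 .
\]
\end{theorem}
The energy will consist of five seminorms with weights $1,t,\dots,t^4$.
A partial SVD can move a matrix up by essentially one level.
A one-sided energy, in contrast, is controlled at the top level by its values at the bottom level.

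\subsection{Choice of the energy}
We need two orthogonal decompositions of the same space that are almost orthogonal to each other when tested on matrices with few columns.

\begin{lemma}[Almost orthogonal decompositions]\label{lem:subspaces}
For every $0<\delta\le1$ there is an integer $k$ such that the following holds for every $s$ and all sufficiently large $p$.
With $d=kp$, there are orthogonal decompositions
\[
 \KK^d=U_1\oplus\cdots\oplus U_k=U_{k+1}\oplus\cdots\oplus U_{2k},\qquad \dim U_j=p,
\]
such that every $A=[A_1,\dots,A_{2k}]\in\KK^{d\times s}$ with $\ran A_j\subset U_j$ satisfies
\begin{equation}\label{eq:polar}
 \|A-OM\|\le\delta\|A\|,\qquad M=\diag\bigl((A_j^*A_j)^{1/2}\bigr)_{j\le2k},
\end{equation}
for some $O\in\KK^{d\times s}$ with orthonormal columns.
\end{lemma}
The proof is given in Appendix~\ref{app:subspaces}.

Set $\delta=t^{-3}$ and take $k$ from the lemma.
Choose an integer $g\ge2\sqrt{2k}/\delta$, and put $s_j=g^{2j}$ and $s=s_1+\cdots+s_{2k}$.
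Take for $p$ a multiple of $s_{2k}$ so large that the lemma applies and $d\ge s/\delta^2$.
Identify $U_j$ isometrically with $\KK^{p/s_j}\otimes\KK^{s_j}$.

We write matrices in $\KK^{2d\times(s+d)}$ as
\begin{equation}\label{eq:blocks}
 Z=\begin{pmatrix}A&\delta X\\ \delta B&\delta W\end{pmatrix},\qquad
 A,B\in\KK^{d\times s},\quad X,W\in\KK^{d\times d}.
\end{equation}
Split the first $s$ columns into blocks of widths $s_1,\dots,s_{2k}$.
Let $J$ be the diagonal $s\times s$ matrix equal to $1$ on the first $k$ blocks and to $-1$ on the others.
Define the linear spaces
\[
\begin{aligned}
 \mathcal V_1&=\{(A,AJ):\ \ran A_j\subset U_j\text{ for all }j\},\\
 \mathcal V_0&=\{(A,AJ)\in\mathcal V_1:\ A_j=c_j\otimes I_{s_j}\text{ with }c_j\in\KK^{p/s_j}\text{ for all }j\}.
\end{aligned}
\]
With distances taken in the Frobenius norm, set
\begin{equation}\label{eq:levels}
\begin{gathered}
 N_0^2=\|A\|^2+\|B\|^2+\|X\|^2+(2-\delta^2)\|W\|^2,\\
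 N_1=\dist((A,B),\mathcal V_0),\quad N_2=\dist((A,B),\mathcal V_1),\quad
 N_3=\|W\|,\quad N_4=\frac{|\tr W|}{\sqrt d}.
\end{gathered}
\end{equation}
The energy is
\begin{equation}\label{eq:fourenergy}
 \E(Z)=\sum_{i=0}^4t^{2i}N_i^2 .
\end{equation}
If $P_2$ and $Q_2$ select the last $d$ rows and columns, then
$N_0^2=\|Z\|^2+(\delta^{-2}-1)(\|P_2Z\|^2+\|ZQ_2\|^2)$.
Thus $N_0^2$ is one-sided.

\subsection{Verification of stability}
Let $Z'=PZ=Z\Pi$ be a partial SVD.
Primes denote its blocks and seminorms.
Partitioning $\Pi$ according to \eqref{eq:blocks} gives
\begin{equation}\label{eq:primed}
 A'=A\Pi_{11}+\delta X\Pi_{21},\quad
 B'=B\Pi_{11}+W\Pi_{21},\quad
 W'=B\Pi_{12}+W\Pi_{22}.
\end{equation}

\begin{lemma}[One level per truncation]\label{lem:levels}
With an absolute constant $C$,
\begin{align}
 N_1'&\le N_0'\le N_0,\label{eq:level1}\\
 N_2'&\le C(N_1+N_3+\delta N_0),\label{eq:level2}\\
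 N_3'&\le\sqrt2N_2+N_3+4\delta N_0,\label{eq:level3}\\
 N_4'&\le N_3+\delta N_0.\label{eq:level4}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:level1} holds because $0\in\mathcal V_0$ and $N_0^2$ is one-sided.
The matrix $B\Pi_{12}$ has rank at most $s$, so \eqref{eq:primed} gives $|\tr W'|\le\sqrt s\,\|B\|+\sqrt d\,\|W\|$.
This proves \eqref{eq:level4}, since $s\le\delta^2d$.

For \eqref{eq:level3}, let $(\bar A,\bar AJ)$ be the orthogonal projection of $(A,B)$ onto $\mathcal V_1$, so that $\|\bar A\|\le N_0$.
Apply \eqref{eq:polar} to $\bar A$ and put $\Lambda=OJO^*$.
This is a contraction, and $\Lambda OM=OMJ$ because $J$ commutes with $M$.
Consequently,
\[
 \|\bar AJ-\Lambda\bar A\|\le2\delta N_0,\qquad
 \|B-\Lambda A\|\le\sqrt2N_2+2\delta N_0 .
\]
For $\Gamma=[-\Lambda,\ \delta^{-1}I]$ we have $\Gamma Z=[B-\Lambda A,\ W-\delta\Lambda X]$, and likewise for $Z'$.
Since $\Gamma Z'=\Gamma Z\Pi$ and $\|X'\|\le N_0'\le N_0$,
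\[
 \|W'\|\le\|\Gamma Z'\|+\delta\|X'\|\le\|\Gamma Z\|+\delta N_0
 \le\sqrt2N_2+N_3+4\delta N_0 .
\]

For \eqref{eq:level2}, we instead let $(\bar A,\bar AJ)$ be the projection of $(A,B)$ onto $\mathcal V_0$.
Then replace by zero every block $\bar A_j$ with $\|\bar A_j\|\le\delta N_0/\sqrt{2k}$.
The resulting pair lies in $\mathcal V_0$, and
\begin{equation}\label{eq:e}
 \|\bar A\|\le N_0,\qquad
 e:=\|A-\bar A\|+\|B-\bar AJ\|\le\sqrt2N_1+2\delta N_0 .
\end{equation}
Its matrix $M$ in \eqref{eq:polar} is $\diag(\mu_jI_{s_j})$, where $\mu_j=g^{-j}\|\bar A_j\|$.
If $\mu_j\ne0$ and $j'>j$, the choice of $g$ gives $\mu_{j'}\le g^{-j-1}N_0\le\mu_j/2$.
Thus, for any two different blocks, the smaller value is at most half the larger.

Let $\widehat O$ be the corresponding matrix $O$ with $d$ zero rows appended, and put $\bar Z=[\widehat OM,\ 0]$.
By \eqref{eq:polar} and \eqref{eq:blocks}, $\|Z-\bar Z\|\le e+2\delta N_0$.
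The first $s$ columns of $\widehat O^*(P\bar Z-\bar Z\Pi)$ form the matrix
\[
 \Xi=\widehat PM-M\Pi_{11},\qquad \widehat P=\widehat O^*P\widehat O .
\]
Since $PZ=Z\Pi$, we have $\|\Xi\|\le2(e+2\delta N_0)$.
Write $m_a$ for the diagonal entries of $M$.
Both $\widehat P$ and $\Pi_{11}$ are self-adjoint, so
\[
 (m_a^2-m_b^2)(\Pi_{11})_{ab}=m_b\overline{\Xi_{ba}}-m_a\Xi_{ab}.
\]
If $a$ and $b$ lie in different blocks, then $|m_a^2-m_b^2|\ge\frac34\max\{m_a,m_b\}^2$.
It follows that $m_a|(\Pi_{11})_{ab}|\le\frac43(|\Xi_{ab}|+|\Xi_{ba}|)$, which is also true when $m_a=m_b=0$.
The block diagonal part $\Pi_0$ of $\Pi_{11}$ therefore satisfies
\begin{equation}\label{eq:offdiag}
 \|M(\Pi_{11}-\Pi_0)\|\le\tfrac83\|\Xi\|\le\tfrac{16}3(e+2\delta N_0).
\end{equation}

The pair $(\bar A\Pi_0,\bar AJ\Pi_0)$ lies in $\mathcal V_1$, because $\Pi_0$ is block diagonal and commutes with $J$.
Each of the two decompositions is orthogonal, so $\|\bar AV\|$ and $\|\bar AJV\|$ are at most $\sqrt2\|MV\|$ for every matrix $V$ with $s$ rows.
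Comparing this pair with \eqref{eq:primed} gives
\[
 N_2'\le e+\delta N_0+N_3+2\sqrt2\,\|M(\Pi_{11}-\Pi_0)\| .
\]
Now \eqref{eq:e} and \eqref{eq:offdiag} prove \eqref{eq:level2}.
\end{proof}

\subsection{Distance from the one-sided energies}
\begin{proof}[Proof of Theorem~\ref{thm:four}]
Since $t^iN_i\le\|Z\|_\E$ and $\delta=t^{-3}$, Lemma~\ref{lem:levels} gives $t^iN_i'\le Ct\|Z\|_\E$ for $0\le i\le4$.
Hence $K(\E)\le Ct$, after enlarging $C$.

Let $\F\le\E$ be one-sided.
Let $G_{22}$ and $H_{22}$ be the lower right $d\times d$ blocks of its matrices in \eqref{eq:onesided}.
For $j\le2k$ and $a\le p/s_j$, define $Z_{j,a}$ by $A_j=e_a\otimes I_{s_j}$, all other blocks of $A$ zero, $B=AJ$, and $X=W=0$.
Then $\E(Z_{j,a})=2s_j$.
For fixed $j$, the matrices $A_jA_j^*$ sum over $a$ to the projection onto $U_j$.
The two decompositions carry opposite signs in $J$, so
\[
 \sum_{j,a}Z_{j,a}Z_{j,a}^*=2\begin{pmatrix}I&0\\0&\delta^2I\end{pmatrix},\qquad
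 \sum_{j,a}\E(Z_{j,a})=4d .
\]
Summing $\F(Z_{j,a})\le\E(Z_{j,a})$ gives $\delta^2\tr G_{22}\le2d$.
The matrix with $X=I$ and $A=B=W=0$ has energy $d$, so $\delta^2\tr H_{22}\le d$.
Finally, the matrix $Z_*$ with $W=I$ and $A=B=X=0$ satisfies
\[
 \F(Z_*)=\delta^2(\tr G_{22}+\tr H_{22})\le3d,\qquad \E(Z_*)\ge t^8d .
\]
Thus $\Delta(\E)^2\ge t^8/3$.
\end{proof}

\section{Leading truncations allow a logarithmic distortion}\label{sec:log}
The SAT update uses only leading truncations.
Corollaries~\ref{cor:exact} and~\ref{cor:diagonal} show that this makes no difference for invariant balls or diagonal weights.
For general energies it does, by a power of a logarithm.

\subsection{A sublinear power of the logarithm suffices}
\begin{theorem}[Rigidity under leading truncations]\label{thm:log}
Suppose $\Kl(\E)\le K$.
Let $\kappa=\lambda_{\max}(\A)/\lambda_{\min}(\A)$ and $L=\lceil\log_4(q\kappa)\rceil$.
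Then, with $\gamma$ from \eqref{eq:R} and $C_K$ depending only on $K$,
\[
 \Delta(\E)\le C_KL^{\alpha},\qquad \alpha=\tfrac12\bigl(1+\log_2(1+\gamma)\bigr)<1 .
\]
\end{theorem}
When $q\kappa$ is polynomial in the inverse mesh size $h^{-1}$, the bound is $O(|\log h|^\alpha)$.
\begin{proof}
By \eqref{eq:DF}, it suffices to compare $\E$ with $\D$.
For $1\le j\le L$, let $Z_j$ collect the singular terms of $Z$ with $\tau_j/2<\sigma_i\le\tau_j$, where $\tau_j=2^{1-j}\sigma_1$.
The remainder $Z_\infty$ satisfies
\begin{equation}\label{eq:tail}
 \max\{\E(Z_\infty),\D(Z_\infty)\}\le\lambda_{\max}(\A)\,q\,4^{-L}\sigma_1^2
 \le\lambda_{\min}(\A)\sigma_1^2\le\min\{\E(Z),\D(Z)\}.
\end{equation}

Fix a nonempty group, with indices $a\le i\le b$.
Put $E_\varepsilon=\sum_{i=a}^b\varepsilon_iE_i$ and $w_*=\sum_{i=a}^b\E(E_i)$.
For two sign patterns, write $E_\varepsilon=X+Y$ and $E_{\varepsilon'}=X-Y$.
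Then $X$ is a leading truncation of $X+\lambda Y$ for $|\lambda|\le1$.
Lemma~\ref{lem:sign} and averaging over $\varepsilon'$ give $R^{-2}w_*\le\E(E_\varepsilon)\le R^2w_*$.
The matrix $Z_j/\tau_j$ is a convex combination of the $E_\varepsilon$, so
\begin{equation}\label{eq:groupupper}
 \E(Z_j)\le R^2\tau_j^2w_*\le4R^2\D(Z_j).
\end{equation}
In the other direction, summation by parts gives
\[
 \sum_{i=a}^bE_i=\sigma_b^{-1}Z_j-\sum_{i=a}^{b-1}(\sigma_{i+1}^{-1}-\sigma_i^{-1})\sum_{l=a}^i\sigma_lE_l .
\]
The inner sums are leading truncations of $Z_j$.
The right-hand side therefore has energy norm at most $3K\|Z_j\|_\E/\tau_j$.
Also $\|Z_j\|_\E\le2K\|Z\|_\E$, because $Z_j$ is a difference of two leading truncations of $Z$.
Hence $\D(Z_j)\le\tau_j^2w_*\le36K^4R^2\E(Z)$.
Summing over $j$ and using \eqref{eq:tail} gives $\D(Z)\le C_KL\,\E(Z)$.

Finally, bisect the ordered list $Z_1,\dots,Z_L$ repeatedly.
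Inequality \eqref{eq:sign} applies at each bisection and yields
\[
 \E\Bigl(\sum_{j=1}^LZ_j\Bigr)\le(1+\gamma)^{\lceil\log_2L\rceil}\sum_{j=1}^L\E(Z_j).
\]
With \eqref{eq:tail} and \eqref{eq:groupupper}, this gives $\E(Z)\le C_KL^{\log_2(1+\gamma)}\D(Z)$.
The two comparisons together prove $\Delta(\E)^2\le C_KL^{2\alpha}$.
\end{proof}

\subsection{A stable energy that is not equivalent to a one-sided energy}
\begin{theorem}[Necessity of the logarithm]\label{thm:logexample}
For every $0<\alpha<1$ there are constants $c_\alpha,C_\alpha>0$ and energies $\E_L$ on $\KK^{n\times n}$, $n=2^L$, $L\ge1$, with condition numbers at most $C_\alpha n^2$, such that
\[
 \Kl(\E_L)\le C_\alpha,\qquad \Delta(\E_L)\ge K(\E_L)\ge c_\alpha L^\alpha .
\]
\end{theorem}
\begin{proof}
By \cite[Proposition~3.10]{GW}, there is a Schauder basis $(\psi_\ell)$ of a Hilbert space such that, for each $L$, the coordinate projection onto some subset of $\{1,\dots,L\}$ has norm at least $cL^\alpha$.
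The basis constructed there has a real Gram matrix, so it serves for both fields.
Normalize the basis, let $b$ bound its partial sum projections, and write $|x|_\psi=\|\sum_{\ell\le L}x_\ell\psi_\ell\|$ for $x\in\KK^L$.
Then $|x_\ell|\le2b|x|_\psi$ and $|x|_\psi\le\sum_\ell|x_\ell|$.
Some coordinate projection on $(\KK^L,|\cdot|_\psi)$ has norm at least $cL^\alpha/b$.

We modify the discrete $H^1$ energy $\mathcal H(Z)=\sum_{i,j=1}^n(i^2+j^2)|Z_{ij}|^2$ in $L$ entries.
Call the indices $2,4,\dots,2^L$ dyadic, and define
\[
 x(Z)_\ell=2^\ell Z_{2^\ell,2^\ell},\qquad
 \iota x=\sum_{\ell=1}^L2^{-\ell}x_\ell\,e_{2^\ell}e_{2^\ell}^*,\qquad
 Z^\circ=Z-\iota x(Z).
\]
Set $\E_L(Z)=\mathcal H(Z^\circ)+|x(Z)|_\psi^2$.
The bounds on $|\cdot|_\psi$ show that the condition number is at most $C_\alpha n^2$.
Coordinate projections of $x$ give partial SVDs of the diagonal matrix $\iota x$.
Thus $K(\E_L)\ge cL^\alpha/b$.

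It remains to bound $\Kl$.
Let $\E_L(Z)=1$, let $Y=\Tr_rZ=Z\Pi$, and put $\tau=\sigma_r$.
We may assume $\tau>0$, since otherwise $Y=Z$.
Then $\|Z-Y\|_\op\le\tau$ and $\tau^2\Pi\preceq Z^*Z$.
For dyadic $i$ and $c_0=1+2b$,
\begin{equation}\label{eq:rows}
 |e_i^*Z|\le c_0/i,\qquad |Ze_i|\le c_0/i,\qquad |\Pi e_i|\le c_0/(i\tau).
\end{equation}
Let $x'$ be the partial sum of $x(Z)$ over the indices with $2^\ell\tau\le1$, and put $V=Y-\iota x'$.
The rows of $V$ are
\[
 e_i^*V=\begin{cases}
 e_i^*Z^\circ\Pi,& i\text{ not dyadic},\\
 e_i^*Z^\circ+e_i^*(Y-Z),& i\text{ dyadic},\ i\tau\le1,\\
 e_i^*Z\Pi=e_i^*Z^\circ\Pi+Z_{ii}e_i^*\Pi,& i\text{ dyadic},\ i\tau>1.
 \end{cases}
\]
Set $\eta_i=\min\{i\tau,(i\tau)^{-1}\}$ for dyadic $i$ and $\eta_i=0$ otherwise, so that $\sum_i\eta_i\le4$.
Using \eqref{eq:rows}, and $Z^\circ_{ii}=0$ for dyadic $i$, we obtain
\[
 i|e_i^*V|\le i|e_i^*Z^\circ|+c_0^2\eta_i\quad(\text{all }i),\qquad
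 i|V_{ii}|\le c_0^2\eta_i\quad(i\text{ dyadic}).
\]
The same argument with $Y=PZ$ bounds the columns.
Therefore $\mathcal H(V^\circ)\le\mathcal H(V)\le C_\alpha$ and $|x(V)|_\psi\le4c_0^2$.
Since $\|\iota x'\|_{\E_L}=|x'|_\psi\le b$, we conclude that $\|Y\|_{\E_L}\le C_\alpha$.
\end{proof}

\section{Shrinkage admits mixed terms}\label{sec:shrink}
By Corollary~\ref{cor:exact}, an energy that is not one-sided needs a different truncation if its ball is to stay invariant.
For $0\le\rho\le1$ and $r\ge1$, consider
\begin{equation}\label{eq:shrink}
 \Sh_{r,\rho}Z=\sum_{i\le r}(\sigma_i-\rho\sigma_{r+1})E_i ,
\end{equation}
with $\Sh_{r,\rho}Z=Z$ for $r\ge q$.
The case $\rho=0$ is $\Tr_r$.
The case $\rho=1$ is soft thresholding at the level $\sigma_{r+1}$; Bachmayr and Schneider \cite{BS} used soft thresholding in low-rank solvers because it is nonexpansive.
As in Liberty's related sketching rule \cite{Liberty}, doubling the rank compensates for the shrinkage:
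\[
 \|Z-\Sh_{2r,\rho}Z\|^2\le2r\sigma_{2r+1}^2+\sum_{i>2r}\sigma_i^2\le2\|Z-\Tr_rZ\|^2 .
\]

\subsection{The exact amount of shrinkage}
Hu and Yu note that the gradient of a one-sided energy is tangent to the fixed-rank manifolds.
We measure its normal component at rank-one matrices by
\begin{equation}\label{eq:rho}
 \rho_*(\E)=\max_{|u|=|v|=1}\frac{\|(I-uu^*)\A(uv^*)(I-vv^*)\|_1}{\E(uv^*)} .
\end{equation}

\begin{theorem}[Critical shrinkage]\label{thm:shrink}
Let $0\le\rho\le1$.
The inequality $\E(\Sh_{r,\rho}Z)\le\E(Z)$ holds for all $Z$ and $r$ if and only if $\rho\ge\rho_*(\E)$.
The condition is already necessary for $r=1$.
\end{theorem}
\begin{proof}
Suppose $\rho\ge\rho_*(\E)$ and $r<q$.
Put $X=\Sh_{r,\rho}Z$, $V=Z-X$, and $\tau=\sigma_{r+1}$.
For $i\le r$, the matrix $V_i=V-\rho\tau E_i$ satisfies $u_i^*V_i=0$, $V_iv_i=0$, and $\|V_i\|_\op\le\tau$.
Duality of the nuclear and spectral norms gives
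\[
 \re\ip{E_i}{V}_\E\ge\tau\bigl(\rho-\rho_*(\E)\bigr)\E(E_i)\ge0 .
\]
Since $X$ is a nonnegative combination of $E_1,\dots,E_r$, we get $\E(Z)\ge\E(X)+\E(V)$.

Conversely, we may assume $\rho_*(\E)>0$.
Let $(u,v)$ attain \eqref{eq:rho}, and let $O$ be the partial isometry in the polar decomposition of the matrix in the numerator.
For $0<\tau<1$, the matrix $Z=(1+\rho\tau)uv^*-\tau O$ has $\Sh_{1,\rho}Z=uv^*$.
The derivative of $\E(Z)$ at $\tau=0$ is $2(\rho-\rho_*(\E))\E(uv^*)$, and it must be nonnegative.
\end{proof}

At $\rho=1$, this is a rectangular relative of the contraction criteria for noncommutative Dirichlet forms of Albeverio and H{\o}egh-Krohn \cite{AHK}, whose basic examples are squared commutator norms.
At $\rho=0$, it combines with Corollary~\ref{cor:exact} to show that $\rho_*(\E)=0$ precisely for one-sided energies.

\subsection{Mesh-independent shrinkage for coupled energies}
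\begin{corollary}[Mixed terms]\label{cor:mixed}
Let $\F$ be one-sided, let $C$ and $D$ be self-adjoint, and let $\mu\in[-1,1]$. Then
\[
 \E(Z)=\F(Z)+\|CZ\|^2+\|ZD\|^2+2\mu\ip{CZ}{ZD}
\]
satisfies $\E(\Sh_{r,\rho}Z)\le\E(Z)$ for all $Z$ and $r$ whenever $|\mu|\le\rho\le1$.
\end{corollary}
\begin{proof}
For unit vectors $u,v$, write $Cu=\xi u+u'$ and $Dv=\zeta v+v'$, with $u'\perp u$, $v'\perp v$, and $\xi,\zeta$ real.
The matrix in the numerator of \eqref{eq:rho} is $2\mu u'v'^*$.
Moreover,
\[
 \E(uv^*)\ge\xi^2+\zeta^2+2\mu\xi\zeta+|u'|^2+|v'|^2\ge2|u'||v'| .
\]
Hence $\rho_*(\E)\le|\mu|$.
\end{proof}

Take for $C$ and $D$ multiples of self-adjoint discretizations of $\mathrm i\partial_x$ and $\mathrm i\partial_v$.
The corollary then covers
\[
 \|f\|^2+a\|\partial_xf\|^2+2b\re\ip{\partial_xf}{\partial_vf}+c\|\partial_vf\|^2,
 \qquad a,c>0,\quad b^2\le ac,
\]
with $\rho=|b|/\sqrt{ac}$ on every grid.
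The bound $|\mu|$ cannot be improved uniformly in the mesh.
For the last row of Table~\ref{tab:weights}, the vectors $u=v=(e_N+e_{-N})/\sqrt2$ give $\rho_*\ge2|\mu|N^2/(1+2N^2)$.
At $|\mu|=1$, ordinary truncation can amplify that norm by a factor of order $N$, whereas $\Sh_{r,1}$ never increases it.

\begin{remark}[Use in implicit SAT]
The proofs of \cite[Theorems~5.1 and~5.2]{HuYu} use the form \eqref{eq:huyu} only to know that $\E$ comes from an inner product and does not increase under truncation.
Replace the truncation by $\Sh_{r,\rho}$, with $r$ chosen so that $\|Z-\Sh_{r,\rho}Z\|$ meets the tolerance.
Under their remaining hypotheses, both theorems then hold for every energy with $\rho_*(\E)\le\rho\le1$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
Among quadratic energies, the one-sided form used for localization in SAT is forced by the truncation.
It is the only form with invariant balls.
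An energy on which all partial SVDs are bounded by $K$ has distortion at most $32K^4$, and the exponent is optimal.
If only leading truncations are bounded, a sublinear power of a logarithm is both sufficient and, in general, necessary.
These are statements about quadratic energies; Remark~\ref{rem:nonquadratic} shows that dimension-free rigidity fails for general norms.

Shrinking the retained singular values enlarges the admissible class, and \eqref{eq:rho} gives the exact amount needed whenever it is at most one.
Localization with a coupled energy is then possible, provided the growth and stability hypotheses of \cite{HuYu} are verified for the equation at hand.

\appendix
\section{Construction of almost orthogonal decompositions}\label{app:subspaces}
We prove Lemma~\ref{lem:subspaces} using two known results.
First, let $\Theta$ be Haar distributed on $SO(d)$ or $U(d)$, and let the real function $\phi$ be $1$-Lipschitz in the Frobenius norm.
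Then, for an absolute constant $c>0$ and all $y>0$ \cite[Chapter~5]{Meckes},
\begin{equation}\label{eq:concentration}
 \mathbb P\bigl(\phi(\Theta)\ge\mathbb E\phi+y\bigr)\le e^{-c(d-2)y^2}.
\end{equation}
Second, the Powers--St{\o}rmer inequality \cite{PS} states that $\|S^{1/2}-T^{1/2}\|^2\le\|S-T\|_1$ for $S,T\succeq0$.

Set $\eta=\delta^4/20$ and choose $k$ with $ck\eta^2>2\log(3/\eta)$.
Fix any orthogonal decomposition $U_1,\dots,U_k$ into subspaces of dimension $p$, and let $U_{k+j}=\Theta U_j$.

\emph{Orthonormal columns.}
Call a matrix \emph{graded} if its columns are orthonormal and each lies in one of $U_1,\dots,U_k$.
We claim that, for large $p$, some $\Theta$ satisfies
\begin{equation}\label{eq:graded}
 \|Q^*\Theta Q'\|^2\le25\eta^2\ell
\end{equation}
for all graded $Q,Q'$ with $a$ and $b$ columns, where $\ell=a+b\le s$.

For fixed $Q,Q'$, the function $\phi(\Theta)=\|Q^*\Theta Q'\|$ is $1$-Lipschitz.
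Also $\mathbb E\phi^2=ab/d\le\eta^2\ell$ once $d\ge s/\eta^2$.
By \eqref{eq:concentration}, $\phi\le2\eta\sqrt\ell$ outside an event of probability at most $e^{-c(d-2)\eta^2\ell}$.

The unit spheres of $U_1,\dots,U_k$ are covered by at most $k(3/\eta)^{2p}$ balls of radius $\eta$.
The pairs $(Q,Q')$ with $\ell$ columns in total thus fall into at most $(2k(3/\eta)^{2p})^\ell$ classes, within which $a$ is fixed and corresponding columns differ by at most $2\eta$.
On each class, $\phi$ varies by at most $2\eta(\sqrt a+\sqrt b)\le3\eta\sqrt\ell$.
Choose one pair from each class.
The probability that \eqref{eq:graded} fails for some pair is then at most
\[
 \sum_{\ell\ge1}\Bigl(2k(3/\eta)^{2p}e^{-c(kp-2)\eta^2}\Bigr)^\ell ,
\]
which tends to zero as $p\to\infty$.
This proves the claim.

\emph{Arbitrary columns.}
Fix such a $\Theta$, and split $A=[A_+,A_-]$ after the $k$th block.
Combining the SVDs of the blocks gives SVDs $A_+=Q\Sigma V^*$ and $A_-=\Theta Q'\Sigma'V'^*$ with graded $Q,Q'$.
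Let $F=Q^*\Theta Q'$.
This matrix is a contraction, so
\[
 \sum_{i,j}\max\{\sigma_i,\sigma_j'\}^2|F_{ij}|^2\le\|A_+\|^2+\|A_-\|^2=\|A\|^2 .
\]
Applying \eqref{eq:graded} to the columns whose squared singular values exceed $y$ gives
\[
 \sum_{i,j}\min\{\sigma_i,\sigma_j'\}^2|F_{ij}|^2
 =\int_0^\infty\sum_{\sigma_i^2>y,\ \sigma_j'^2>y}|F_{ij}|^2\,dy\le25\eta^2\|A\|^2 .
\]
By Cauchy--Schwarz, $\|\Sigma^{1/2}F\Sigma'^{1/2}\|^2=\sum_{i,j}\sigma_i\sigma_j'|F_{ij}|^2\le5\eta\|A\|^2$.
H\"older's inequality for Schatten norms, with exponents $4,2,4$, now yields
\[
 \|A_+^*A_-\|_1=\|\Sigma F\Sigma'\|_1
 \le\|A_+\|^{1/2}\,\|\Sigma^{1/2}F\Sigma'^{1/2}\|\,\|A_-\|^{1/2}
 \le\tfrac12\delta^2\|A\|^2 .
\]
The only nonzero blocks of $A^*A-M^2$ are $A_+^*A_-$ and its adjoint.
Thus $\|A^*A-M^2\|_1\le\delta^2\|A\|^2$, and the Powers--St{\o}rmer inequality gives $\|(A^*A)^{1/2}-M\|\le\delta\|A\|$.
Since $d\ge s$, we can write $A=O(A^*A)^{1/2}$, where $O$ has orthonormal columns.
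This proves \eqref{eq:polar}.

\end{document}
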